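# Generalized Variational Inequalities in the Weak Topology and the Asymptotic Geometry of Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized variational inequalities are studied in a real reflexive Banach space, for maps with weakly compact convex values that are weak-to-weak upper semi-continuous on bounded sets. The domain is the whole space or, more generally, a closed convex set with nonempty interior in the bounded weak topology. By means of a new minimax inequality, the weakly compact convex sets $X_0$ for which the coercivity condition of Ding–Tan forces a solution are determined exactly. In a superreflexive space they are the norm compact ones. All of them qualify if and only if the dual space is asymptotic-$\ell_1$, as happens for Tsirelson's original space.

## 1. INTRODUCTION

In what follows, $E$ is a real reflexive Banach space, $E^*$ is its dual, and $B_Z$ is the closed unit ball of a normed space $Z$. We write $2^Y$ for the collection of nonempty subsets of $Y$ and co for the convex hull. Given a closed convex set $X\subset E$ and $T:X\to 2^{E^*}$, the generalized variational inequality asks for $\hat y\in X$ and $\hat w\in T(\hat y)$ with

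$$\langle \hat w,\hat y-x\rangle\le 0\qquad\text{for all } x\in X. \tag{1}$$

Extending a theorem of Browder [2], Ding and Tan [4, Theorem 4] solved this problem when there are a compact convex set $X_0\subset X$ and a compact set $K\subset X$ such that

$$\text{for each } y\in X\setminus K \text{ there is } x\in \operatorname{co}(X_0\cup\{y\}) \text{ with } \inf_{w\in T(y)}\langle w,y-x\rangle>0. \tag{2}$$

Their map $T$ is upper semi-continuous, with compact convex values, for the topology $\delta\langle E^*,E\rangle$ of uniform convergence on compact sets. Their theorems on maps of monotone type use only the weak topology $\sigma\langle E^*,E\rangle$. The difference matters when compactness in $E$ means weak compactness. Then $\delta\langle E^*,E\rangle$ is the norm topology, and even the identity of $\ell_2$ is excluded. We therefore ask: *for which sets $X_0$ can $\delta\langle E^*,E\rangle$ be replaced by $\sigma\langle E^*,E\rangle$?*

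The closest earlier result known to us is due to Ricceri [16]. It permits this replacement for single-valued maps when $X_0$ is finite-dimensional and $X$ has nonempty relative interior in the topology for which $K$ is compact. Frasca and Villani [8] showed that the condition on $X$ cannot be omitted. See [17] for a survey, and Saint Raymond [18] for related work on affine maps.

We answer the question when $X$ has nonempty interior in the bounded weak topology, in particular when $X=E$. We first prove a minimax inequality for a class of sets $X_0$ which we call summable. From it we deduce that (2) implies the solvability of (1) for these sets (Theorem 4). Finally, for every other $X_0$ we construct a single-valued counterexample (Theorem 5). As a consequence, the statement

> every weakly sequentially continuous $T:E\to E^*$ with $\langle T(y),y\rangle+\|T(y)\|>0$ outside a bounded set has a zero

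is false in every infinite-dimensional superreflexive space and true in Tsirelson's original space.

## 2. PRELIMINARIES

Let $X\subset E$ be closed and convex. We call $T:X\to2^{E^*}$ a *weak Kakutani map* if it has weakly compact convex values and is weak-to-weak upper semi-continuous on each bounded subset of $X$. Equivalently, $T$ has convex values and its graph over each bounded closed convex subset of $X$ is weakly compact. For a single-valued map this amounts to weak sequential continuity.

We call $X$ *wide* if, for some $z\in X$, the polar
$$\{\xi\in E^*:\langle \xi,x-z\rangle\le1\text{ for all }x\in X\}$$
is norm compact. By the Banach–Dieudonné theorem, this says that $X$ has nonempty interior in the bounded weak topology. Examples are $E$, any closed convex set with nonempty weak interior, and $\{x:\|Ax\|\le 1\}$ for a compact linear operator $A$.

We use the language of trees from asymptotic Banach space theory [14, 15]. For a tuple $s$ of positive integers, $\ell(s)$ denotes its length, $s|i$ its initial segment of length $i$, and $[s]$ the sum of its entries. A *weakly null tree of height $k$* is a bounded family $(f_s)_{1\le \ell(s)\le k}$ in $E^*$ such that $f_{(s,n)}\to0$ weakly as $n\to\infty$ whenever $0\le\ell(s)<k$. Its *branches* are the sequences $(f_{s|1},\dots,f_{s|k})$ with $\ell(s)=k$.

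To *prune* a tree is to pass, starting from the root, to a subsequence of each sequence of successors, keeping the descendants of the retained nodes and relabeling. This creates no new branches. For given $z\in E$, pruning makes all the numbers $|\langle f_s,z\rangle|$ as small as we wish.

From now on $X_0$ is a nonempty bounded closed convex subset of $E$, and
$$p(f):=\max_{x\in X_0}\langle f,x\rangle,\qquad R:=\sup_{x\in X_0}\|x\|.$$
We say that $X_0$ is *summable* if there is $C\ge0$ such that, for every $\varepsilon>0$, every weakly null tree of any height $k$ has a branch $(g_1,\dots,g_k)$ with

$$\sum_{i=1}^k p(g_i)\le C\Big\|\sum_{i=1}^k g_i\Big\|+\varepsilon. \tag{3}$$

We call $E^*$ *asymptotic-$\ell_1$* if $B_E$ is summable, that is, if (3) holds with $p=\|\cdot\|$. This is the notion of Maurey, Milman and Tomczak-Jaegermann [14] in tree form, with the scalars absorbed into the nodes; see [1, Section 3]. It is dual to $E$ being asymptotic-$c_0$, or having summable Szlenk index [3, 10]. These equivalences explain our terminology but will not be used.

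**LEMMA 1.** (a) *If $X_0$ is summable, so are its translates, its positive multiples, its nonempty closed convex subsets, and the sets $\operatorname{co}(X_0\cup\{z\})$, $z\in E$.*

(b) *If $X_0$ is norm compact, it is summable.*

(c) *If $E$ is superreflexive and $X_0$ is summable, then $X_0$ is norm compact.*

(d) *If $E$ is Tsirelson's original space [19], every $X_0$ is summable.*

*Proof.* (a) Multiples and subsets are clear. Fix $x_0\in X_0$. The support functions of $X_0+z$ and $\operatorname{co}(X_0\cup\{z\})$ exceed $p(f)$ by at most $|\langle f,z\rangle|$ and $|\langle f,z-x_0\rangle|$, respectively. Pruning makes these terms negligible.

(b) Weakly null sequences tend to zero uniformly on $X_0$, so we can prune to get $p(f_s)\le\varepsilon/k$ for all $s$.

(c) Suppose that $X_0$ is not norm compact. Choose $x_n\in X_0$ converging weakly to $x_0$, and $u_n\in B_{E^*}$ converging weakly to $u$, with $\langle u_n,x_n-x_0\rangle\ge 2c>0$. Then $v_n=u_n-u$ is weakly null and $p(v_n)\ge\langle v_n,x_n\rangle\ge c$ for large $n$. Passing to a subsequence, we may assume that this holds for all $n$ and that $(v_n)$ is basic.

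Since $E^*$ is superreflexive, a theorem of James [11] gives $A>0$ and $\alpha<1$ with $\|\sum_{n\in I}v_n\|\le A|I|^\alpha$ for every finite set $I$. Applying (3) to the tree $f_s=v_{[s]}$ gives $ck\le CAk^\alpha$ for all $k$, which is impossible.

(d) Here $E^*$ is the space of Figiel and Johnson [6]. It has a basis for which $\sum\|g_i\|\le2\|\sum g_i\|$ whenever $g_1,\dots,g_k$ have successive finite supports in $\{k,k+1,\dots\}$. A weakly null tree of height $k$ has branches arbitrarily close in norm to such sequences. Thus (3) holds with $C=2R$. ∎

The next construction is in the spirit of the renormings of Godefroy, Kalton and Lancien [10].

**LEMMA 2.** *Let $X_0$ be summable with constant $C$, and put $L=2C+R$. There are $L$-Lipschitz functions $\psi_k:E^*\to\mathbb R$, $k\ge0$, such that $\psi_0=L\|\cdot\|$, $\psi_k\ge p$, and*
$$\liminf_{j\to\infty}\,[\psi_k(z+f_j)-p(f_j)]\ge\psi_{k+1}(z)$$
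*for every $z\in E^*$ and every weakly null sequence $(f_j)$ in $2B_{E^*}$.*

*Proof.* Define $\psi_{k+1}(z)$ as the infimum of the left side over all such sequences. By induction, $\psi_k$ is $L$-Lipschitz and $-2kR\le\psi_k\le\psi_0$. Clearly $\psi_0\ge p$.

Let $k\ge1$ and $a>\psi_k(z)$. Using the definition $k$ times, we obtain a weakly null tree of height $k$ each of whose branches satisfies
$$L\|z+g\|<a+\sum_i p(g_i),\qquad\text{where } g=\sum_i g_i .$$
Let $\varepsilon>0$. After pruning against a unit vector that norms $z$, we also have $\|z+g\|\ge\|z\|-\varepsilon$ on every branch. By (3), some branch satisfies $\sum p(g_i)\le C\|z+g\|+C\|z\|+\varepsilon$. Hence
$$a>(C+R)(\|z\|-\varepsilon)-C\|z\|-\varepsilon.$$
Letting $\varepsilon\to0$ gives $a\ge R\|z\|\ge p(z)$. ∎

We shall also use two classical results.

**THEOREM A** (Fan [5], Glicksberg [9]). *Let $Z$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every map $Z\to2^Z$ with closed graph and convex values has a fixed point.*

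**THEOREM B** (Kneser [13]). *Let $Y,Z$ be nonempty compact convex sets and let $f:Y\times Z\to\mathbb R$ be affine and continuous in each variable. Then $\max_Y\min_Zf=\min_Z\max_Yf$.*

Finally, let $E_0\subset E$ and $F_0\subset E^*$ be separable closed subspaces. We say that $E_0$ *norms* $F_0$ if $\|f\|=\max_{y\in B_{E_0}}\langle f,y\rangle$ for all $f\in F_0$. In that case we fix a dense sequence $(e_j)$ in $B_{E_0}$ and put
$$|f|_w:=\sum_{j\ge1}2^{-j}|\langle f,e_j\rangle|.$$
This is a norm on $F_0$, and it induces the weak topology on bounded subsets of $F_0$.

## 3. A MINIMAX INEQUALITY

In this section $X_0$ is summable and contains $0$, so that $p\ge0$. We take $L$ and $\psi_k$ from Lemma 2, and separable closed subspaces $E_0,F_0$ such that $E_0$ norms $F_0$.

**THEOREM 1.** *Let $\varepsilon>0$. To each finite sequence $r_1,\dots,r_n$ in $B_{F_0}$ one can assign a number $\eta(r_1,\dots,r_n)\in(0,1/n]$ so that the following holds. If $(r_n)$ is a sequence in $B_{F_0}$ with*
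$$|r_m-r_n|_w\le\eta(r_1,\dots,r_n)\qquad\text{for all } m>n, \tag{4}$$
*then*
$$\max_{y\in LB_{E_0}}\ \inf_{n\ge1}\ [\langle r_n,y\rangle-p(r_n)]\ \ge-\varepsilon .$$

*Proof.* Fix a positive integer $N\ge2L/\varepsilon$ and put $\theta=\varepsilon/(2N+4)$. Choose $\eta=\eta(r_1,\dots,r_n)\in(0,1/n]$ so that
$$\psi_k(z+f)\ge\psi_{k+1}(z)+p(f)-\theta \tag{5}$$
whenever $0\le k<2N$, $z\in\operatorname{co}\{r_1,\dots,r_n\}$, $f\in 2B_{F_0}$ and $|f|_w\le\eta$. Such an $\eta$ exists. Otherwise (5) would fail, for one fixed $k$, along a norm convergent sequence $(z_j)$ and a weakly null sequence $(f_j)$, contrary to Lemma 2.

Let $(r_n)$ satisfy (4). Let $\lambda_1,\dots,\lambda_m\ge0$ have sum $1$, and put $u=\sum\lambda_nr_n$. We shall show that
$$\sum_n\lambda_np(r_n)\le L\|u\|+\varepsilon. \tag{6}$$

For $1\le j\le m$ put $u_j=\sum_n\lambda_nr_{\min(n,j)}$. Then $u_j\in\operatorname{co}\{r_1,\dots,r_j\}$, $u_1=r_1$ and $u_m=u$. For $j<j'$,
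$$u_{j'}-u_j=\sum_{n>j}\lambda_n\,(r_{\min(n,j')}-r_j). \tag{7}$$
This element lies in $2B_{F_0}$, and its $|\cdot|_w$-norm is at most $\eta(r_1,\dots,r_j)$.

Consider any indices $1=m_0<\dots<m_l=m$ with $l\le2N$. Starting from $\psi_0(u)=L\|u\|$, apply (5) $l$ times and use $\psi_l\ge p$. This gives
$$p(r_1)+\sum_{i=1}^l p(u_{m_i}-u_{m_{i-1}})\le L\|u\|+l\theta. \tag{8}$$
The weights were arbitrary. For the weights $(0,\dots,0,1)$, inequality (8) yields
$$\sum_{i=1}^lp(r_{m_i}-r_{m_{i-1}})\le L+2N\theta . \tag{9}$$

Return to the given weights, and choose the indices as follows. As long as $m_{i-1}<m$, let $m_i$ be the least $j>m_{i-1}$ with $\lambda_{m_{i-1}+1}+\dots+\lambda_j>1/N$, or $m$ if there is none. Then $l\le N$, and each set $J_i=\{n:m_{i-1}<n<m_i\}$ has total weight at most $1/N$. Put
$$d_i=r_{m_i}-r_{m_{i-1}},\qquad \Lambda_i=\sum_{n>m_{i-1}}\lambda_n.$$

Each $r_n$ is the sum of $r_1$, of those $d_i$ with $m_i\le n$, and, if $n\in J_i$ for some $i$, of $r_n-r_{m_{i-1}}$. As $p$ is sublinear and nonnegative,
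$$\sum_n\lambda_np(r_n)\le p(r_1)+\sum_i\Lambda_ip(d_i)+\sum_i\sum_{n\in J_i}\lambda_n\,p(r_n-r_{m_{i-1}}).$$
By (7),
$$\Lambda_id_i=(u_{m_i}-u_{m_{i-1}})+\sum_{n\in J_i}\lambda_n(r_{m_i}-r_n).$$
For $n\in J_i$ write $\Delta_n=p(r_n-r_{m_{i-1}})+p(r_{m_i}-r_n)$. The last two displays and (8) give
$$\sum_n\lambda_np(r_n)\le L\|u\|+N\theta+\frac1N\sum_{i:\,J_i\ne\emptyset}\ \max_{n\in J_i}\Delta_n .$$
Now insert among the $m_i$ one maximizing index from each nonempty $J_i$. The enlarged list has at most $2N$ steps, so (9) bounds the last sum by $L+2N\theta$. Since $(N+2)\theta+L/N\le\varepsilon$, we obtain (6).

Because $E_0$ norms $F_0$, Theorem B and (6) show that, for each $m$,
$$\max_{y\in LB_{E_0}}\min_{n\le m}\,[\langle r_n,y\rangle-p(r_n)]=\min_\lambda\Big[L\Big\|\sum\lambda_nr_n\Big\|-\sum\lambda_np(r_n)\Big]\ge-\varepsilon .$$
The conclusion follows from the weak compactness of $LB_{E_0}$. ∎

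The map that sends a functional to its maximizers on $X_0$ need not have a weakly closed graph. Theorem 1 provides a substitute which does. It is essential that the radius $L$ below is independent of $\varepsilon$.

**THEOREM 2.** *For each $\varepsilon>0$ there is a map $\Psi:B_{F_0}\to2^{LB_{E_0}}$, with convex values and weakly compact graph, such that*
$$\langle b,y\rangle\ge p(b)-\varepsilon\qquad\text{for all } b\in B_{F_0},\ y\in\Psi(b).$$

*Proof.* Take $\eta$ from Theorem 1. We define finite sets $\Omega_n$ of $n$-tuples from $B_{F_0}$, together with weakly compact sets $Q_\omega$ for $\omega\in\Omega_n$. Start with $\Omega_0=\{\emptyset\}$ and $Q_\emptyset=B_{F_0}$. For $\omega\in\Omega_n$ and $r\in Q_\omega$, the set
$$Q_{(\omega,r)}=\{b\in Q_\omega:|b-r|_w\le\eta(\omega,r)\}$$
is a weakly compact neighborhood of $r$ in $Q_\omega$. Finitely many of these sets cover $Q_\omega$. Let $\Omega_{n+1}$ consist of the corresponding tuples $(\omega,r)$.

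For $\omega=(r_1,\dots,r_n)$ put
$$Y_\omega=\{y\in LB_{E_0}:\langle r_i,y\rangle\ge p(r_i)-\varepsilon\text{ for } i\le n\}.$$
Then the set
$$G=\bigcap_{n\ge1}\ \bigcup_{\omega\in\Omega_n}Q_\omega\times Y_\omega$$
is weakly compact.

Given $b\in B_{F_0}$, choose $r_1,r_2,\dots$ successively with $(r_1,\dots,r_n)\in\Omega_n$ and $b\in Q_{(r_1,\dots,r_n)}$. For $m>n$ we have $r_m\in Q_{(r_1,\dots,r_n)}$, so (4) holds. By Theorem 1 the section $G(b)=\{y:(b,y)\in G\}$ is nonempty.

If $(b,y)\in G$, there are $b_n\in B_{F_0}$ with $|b-b_n|_w\le1/n$ and $\langle b_n,y\rangle\ge p(b_n)-\varepsilon$. Since $p$ is weakly lower semi-continuous, $\langle b,y\rangle\ge p(b)-\varepsilon$. This inequality persists on the closed convex hull of $G(b)$, which we take as $\Psi(b)$.

It remains to check that the graph of $\Psi$ is closed. If $y\notin\Psi(b)$, choose $f\in E^*$ and $\alpha\in\mathbb R$ with $\langle f,y\rangle>\alpha$ and $f<\alpha$ on $G(b)$. By the compactness of $G$, we have $f<\alpha$ on $G(b')$ for all $b'$ in a weak neighborhood of $b$. Thus $f\le\alpha$ on $\Psi(b')$ for these $b'$, and a neighborhood of $(b,y)$ misses the graph. ∎

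## 4. GENERALIZED VARIATIONAL INEQUALITIES

We begin with the case $X=E$, in which (1) says that $0\in T(\hat y)$.

**THEOREM 3.** *Let $X_0$ be summable, $K\subset E$ be bounded, and $T:E\to2^{E^*}$ be a weak Kakutani map. Suppose that for each $y\in E\setminus K$ there is $x\in X_0$ with $\inf_{w\in T(y)}\langle w,y-x\rangle>0$. Then $0\in T(\hat y)$ for some $\hat y\in K$.*

*Proof.* Every zero of $T$ lies in $K$, so it suffices to find one in $E$. By translating and enlarging $K$, we may assume that $0\in X_0$ and $K=\kappa B_E$ with $\kappa>0$. Suppose that $T$ has no zero.

Choose increasing sequences of separable closed subspaces $E^n\subset E$ and $F^n\subset E^*$ such that $E^n$ norms $F^n$, and $F^{n+1}$ meets $T(y)$ for all $y$ in a countable dense subset of $E^n$. Let $E_0$ and $F_0$ be the closures of their unions. Then $E_0$ norms $F_0$. By the weak compactness of the graph of $T$ over balls,
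$$S(y):=(-T(y))\cap F_0$$
is nonempty for every $y\in E_0$. Thus $S$ is a weak Kakutani map on $E_0$.

For $t>0$ the set $W_t=S(tB_{E_0})$ is weakly compact and omits $0$. Hence there are a finite set $A_t\subset B_{E_0}$ and numbers $c_t,M_t>0$ such that
$$\|b\|\le M_t\quad\text{and}\quad\max_{a\in A_t}\langle b,a\rangle\ge c_t\qquad\text{for all } b\in W_t.$$
Choose $\rho$, then $t$, then $\varepsilon>0$, so that
$$\rho c_\kappa>\kappa M_\kappa+1,\qquad t=L+\rho,\qquad M_t\varepsilon<\min\{1,\rho c_t\}.$$
Take $\Psi$ from Theorem 2 for this $\varepsilon$. Let $A=\operatorname{co}(A_\kappa\cup A_t)$, and let $\Gamma(b)$ be the set of maximizers of $b$ on $A$. Since $A$ is a polytope, $\Gamma$ has a weakly closed graph.

The map
$$(y,b)\mapsto\big(\Psi(b/M_t)+\rho\,\Gamma(b)\big)\times S(y)$$
on $tB_{E_0}\times M_tB_{F_0}$ satisfies the hypotheses of Theorem A for the weak topologies. At a fixed point $(y,b)$ we have $b\in S(y)$ and
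$$\langle b,y\rangle\ge p(b)-M_t\varepsilon+\rho\max_{a\in A}\langle b,a\rangle. \tag{10}$$

If $y\in K$, then $b\in W_\kappa$, and (10) gives $\langle b,y\rangle>\kappa M_\kappa$, which is impossible. So $y\notin K$. Since $b\in W_t$, (10) also gives $\langle b,y\rangle>p(b)$. Then $w=-b\in T(y)$ satisfies $\langle w,y-x\rangle<0$ for every $x\in X_0$, contrary to the hypothesis. ∎

When $X_0$ is a point and $T$ is single-valued, Theorem 3 is the classical Galerkin result for weakly continuous operators; see [7]. Coercivity tested against a compact set goes back to Karamardian [12]. We now allow constraints and a convex term.

**THEOREM 4.** *Let $X\subset E$ be a wide closed convex set. Suppose*

(a) *$h:E\to\mathbb R$ is convex and weakly continuous on bounded sets;*

(b) *$T:X\to2^{E^*}$ is a weak Kakutani map;*

(c) *there are a summable set $X_0\subset X$ and a bounded set $K\subset X$ such that, for each $y\in X\setminus K$, some $x\in\operatorname{co}(X_0\cup\{y\})$ satisfies $\inf_{w\in T(y)}\langle w,y-x\rangle+h(y)-h(x)>0$.*

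*Then there are $\hat y\in K$ and $\hat w\in T(\hat y)$ with*
$$\langle\hat w,\hat y-x\rangle\le h(x)-h(\hat y)\qquad\text{for all } x\in X.$$

*Proof.* We first remove $h$. It is bounded on bounded sets, so $\partial h$ has nonempty convex values and is bounded on bounded sets. The relation $\xi\in\partial h(y)$ means that $\langle\xi,v\rangle\le h(y+v)-h(y)$ for all $v$, and this condition is weakly closed on bounded sets. Hence $T+\partial h$ is a weak Kakutani map.

For $\xi\in\partial h(y)$ we have $\langle\xi,y-x\rangle\ge h(y)-h(x)$. So $T+\partial h$ satisfies (2), and a solution of (1) for $T+\partial h$ yields the required inequality. We may thus assume that $h=0$. Then the point $x$ in (c) can be taken in $X_0$, since $y-x$ is a positive multiple of $y-x_0$ for some $x_0\in X_0$.

After a translation, $0\in X$ and the polar $P$ of $X$ is norm compact. Put
$$\mu(y)=\max_{\xi\in P}\langle\xi,y\rangle,\qquad D(y)=\{\xi\in P:\langle\xi,y\rangle=\mu(y)\}.$$
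Then $X=\{y:\mu(y)\le1\}$ by the bipolar theorem. Since $P$ is norm compact, $\mu$ is weakly continuous on bounded sets and $D$ is a weak Kakutani map. Define
$$\pi(y)=\frac{y}{\max\{1,\mu(y)\}}\in X,\qquad\nu(y)=\min\{2,\max\{1,\mu(y)\}\},$$
$$\widetilde T(y)=(2-\nu(y))\,T(\pi(y))+(\nu(y)-1)\,D(y).$$
This is a weak Kakutani map on $E$. We verify the hypothesis of Theorem 3 for the summable set $2\operatorname{co}(X_0\cup\{0\})$ and the bounded set $K'=\{tx:1\le t\le2,\ x\in K\}$. Let $y\notin K'$.

(i) If $\mu(y)\ge2$, then $\widetilde T(y)=D(y)$ and $\langle\xi,y\rangle\ge2$ for all $\xi\in D(y)$. So the point $0$ serves.

(ii) If $\mu(y)<2$, then $y=\nu\pi(y)$ with $\nu=\nu(y)<2$, and $\pi(y)\notin K$. Choose $x\in X_0$ with $\inf_{w\in T(\pi(y))}\langle w,\pi(y)-x\rangle>0$. When $\nu>1$, we also have $\langle\xi,y-\nu x\rangle=\nu(1-\langle\xi,x\rangle)\ge0$ for all $\xi\in D(y)$. So the point $\nu x$ serves.

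By Theorem 3, $0\in\widetilde T(y)$ for some $y$, and the computation in (i) shows that $\mu(y)<2$. Put $\hat y=\pi(y)$. If $\mu(y)\le1$, then $0\in T(\hat y)$. Otherwise $T(\hat y)$ contains $\hat w=-\lambda\xi$ for some $\lambda>0$ and $\xi\in D(y)$, and $\langle\xi,\hat y\rangle=1\ge\langle\xi,x\rangle$ for all $x\in X$. In both cases (1) holds, and (c) forces $\hat y\in K$. ∎

For wide sets in reflexive spaces, Theorem 4 extends the theorem of Ricceri [16] from finite-dimensional to summable sets $X_0$, and it allows set-valued maps. By Lemma 1, it covers every norm compact convex $X_0$, with $K$ merely bounded. In Tsirelson's original space it covers every bounded closed convex $X_0$.

## 5. NECESSITY OF SUMMABILITY

We now show that the class of sets $X_0$ in Theorem 4 cannot be enlarged.

**THEOREM 5.** *Suppose that $X_0$ is not summable. Then there is a single-valued map $T:E\to E^*$, weak-to-weak continuous on bounded sets, such that*
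$$\max_{x\in X_0}\langle T(y),y-x\rangle\ge1\qquad\text{for all } y\in E.$$

*Proof.* For each integer $m\ge1$, summability fails with $C=2m$. So there are a weakly null tree, of height $k=k_m$, and a number $\gamma=\gamma_m>0$ such that every branch satisfies
$$\sum_ip(g_i)>2m\Big\|\sum_ig_i\Big\|+5k\gamma. \tag{11}$$
Let $F_0$ be the closed span of all these trees. It is separable. Choose a separable $E_0$ that norms it, and define $|\cdot|_w$ as in Section 2. Put
$$q(y)=\sup_{f\in B_{F_0}}\langle f,y\rangle\le\|y\|.$$
In Steps 1–3 we fix $m$, with its tree $(f_s)$, and treat the points with $q(y)\le m$.

*Step 1: pruning.* Choose $x_s\in X_0$ with $\langle f_s,x_s\rangle=p(f_s)$. We may prune so that, for each $s$ with $\ell(s)<k$, there is $c_s\ge0$ with
$$|p(f_{(s,n)})-c_s|\le\gamma,\qquad|\langle f_{(s,n)},x_{(s,n')}\rangle|\le\gamma\quad(n\ne n'),\qquad|f_{(s,n)}|_w\le2^{-[s]-n}. \tag{12}$$
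Indeed, first arrange that $p(f_{(s,n)})$ tends to a limit $c_s$, necessarily nonnegative, and that $x_{(s,n)}$ tends weakly to a point $\bar x$. Then choose a subsequence along which $|\langle f_{(s,n)},\bar x\rangle|\le\gamma/2$ and, for $n<n'$,
$$|\langle f_{(s,n)},x_{(s,n')}-\bar x\rangle|\le\gamma/2,\qquad|\langle f_{(s,n')},x_{(s,n)}\rangle|\le\gamma.$$
A further subsequence gives the first and third conditions in (12).

Say that $y$ *captures* $(s,n)$ if $\langle f_{(s,n)},y\rangle>c_s/2-2\gamma$. In that case
$$\langle f_{(s,n)},y\rangle>\tfrac12p(f_{(s,n)})-\tfrac52\gamma.$$
If $y$ captures all the nodes of a branch, then (11) gives $\langle\sum g_i,y\rangle>m\|\sum g_i\|$. Hence *no point with $q(y)\le m$ captures a whole branch.*

*Step 2: a map for each node.* Put $\alpha_n(0)=0$ and $\alpha_n(t)=(1-|1/t-n|)^+$ for $0<t\le1$. Each $\alpha_n$ is continuous on $[0,1]$. For $t>0$ we have $\sum_{n\ge1}\alpha_n(t)=1$, and only one term or two consecutive terms are nonzero. Put
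$$\tau_{(s,n)}(y,t)=\min\big\{\alpha_n(t),\ \big(\langle f_{(s,n)},y\rangle-c_s/2+2\gamma\big)^+\big\}.$$
This number is positive exactly when $\alpha_n(t)>0$ and $y$ captures $(s,n)$.

Let $M=\sup_s\|f_s\|$, $\Lambda=(R+m)/\gamma$ and $M_k=0$. For $j=k-1,\dots,0$ define
$$a_j=1+\Lambda M,\qquad a_j'=1+\Lambda(M+a_jM_{j+1}),\qquad M_j=M+(a_j+a_j')M_{j+1}.$$
Write $a_{j,n}=a_j$ for even $n$ and $a_{j,n}=a'_j$ for odd $n$. Define $H_s:E\times[0,1]\to F_0$ by $H_s=0$ if $\ell(s)=k$, and
$$H_s(y,t)=\sum_{n\ge1}\Big[\alpha_n(t)f_{(s,n)}+a_{j,n}\,H_{(s,n)}\big(y,\tau_{(s,n)}(y,t)\big)\Big]\qquad\text{if }\ell(s)=j<k. \tag{13}$$
By downward induction, $H_s(y,0)=0$, only the indices with $\alpha_n(t)>0$ contribute to (13), and $\|H_s\|\le M_j$.

Put $d_k=0$ and $d_j=1+a_j'd_{j+1}$. By (12) and downward induction, the $n$th term of (13) has $|\cdot|_w$-norm at most $d_j2^{-[s]-n}$, and $|H_s|_w\le d_j2^{-[s]}$. So the series converges uniformly in $|\cdot|_w$. Inductively, $H_s$ is continuous from $(E,\text{weak})\times[0,1]$ to $(F_0,|\cdot|_w)$. Being bounded, it is also continuous into the weak topology.

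*Step 3: the estimate.* Let $q(y)\le m$. We claim that if $y$ captures $s|i$ for $1\le i\le\ell(s)$, and if $t>0$, then
$$\langle H_s(y,t),x-y\rangle\ge\gamma\qquad\text{for some } x\in X_0. \tag{14}$$
For $\ell(s)=k$ this is vacuous, by Step 1. Let $\ell(s)=j<k$ and assume the claim at level $j+1$.

(i) Suppose that $\tau_{(s,n)}(y,t)=0$ for all $n$. Then $H_s(y,t)=\sum\alpha_n(t)f_{(s,n)}$, and $y$ captures none of the nodes occurring with positive weight. Hence $\langle H_s(y,t),y\rangle\le c_s/2-2\gamma$. Choose $n$ with $\alpha=\alpha_n(t)\ge1/2$. By (12),
$$\langle H_s(y,t),x_{(s,n)}\rangle\ge\alpha(c_s-\gamma)-(1-\alpha)\gamma\ge c_s/2-\gamma,$$
which gives (14).

(ii) Suppose that $\tau=\tau_{(s,n)}(y,t)>0$ for some $n$, and take $n$ odd if possible. By induction, $\langle H_{(s,n)}(y,\tau),x-y\rangle\ge\gamma$ for some $x\in X_0$. Write
$$H_s(y,t)=a_{j,n}H_{(s,n)}(y,\tau)+v.$$
If $n$ is odd, then $\|v\|\le M+a_jM_{j+1}$. If $n$ is even, then $\tau_{(s,n')}(y,t)=0$ for all odd $n'$, so $\|v\|\le M$. In both cases $a_{j,n}\ge1+\Lambda\|v\|$. Since $v\in F_0$,
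$$\langle H_s(y,t),x-y\rangle\ge a_{j,n}\gamma-(R+m)\|v\|\ge\gamma.$$
This proves the claim. In particular, (14) holds for $s=\emptyset$ whenever $q(y)\le m$ and $t>0$.

*Step 4: joining the radii.* Let $V_m$ be the map $H_\emptyset$ built from the $m$th tree, and let $\beta_m=\sup\|V_m\|$. Take a dense sequence $(\varphi_j)$ in $B_{F_0}$. Put $t_1\equiv1$ and, for $m\ge2$,
$$t_m(y)=\sum_{j\ge1}2^{-j}\min\{1,(\langle\varphi_j,y\rangle-m+1)^+\}.$$
For $m\ge 2$ this function is weakly continuous, and it is positive exactly when $q(y)>m-1$. Define $A_m>0$ recursively by
$$A_m\gamma_m=1+(R+m)\sum_{l<m}A_l\beta_l,$$
and set
$$T(y)=-\sum_{m\ge1}A_mV_m(y,t_m(y)).$$
On a bounded set only finitely many terms are nonzero, so $T$ has the required continuity.

Given $y$, let $m$ be the least positive integer with $q(y)\le m$. Then $t_m(y)>0$, and the terms after the $m$th vanish. With $x$ as in (14) for $V_m$,
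$$\langle T(y),y-x\rangle\ge A_m\gamma_m-(R+m)\sum_{l<m}A_l\beta_l=1.\qquad∎$$

We can now answer the question of the Introduction.

**THEOREM 6.** *Let $X$ be a wide closed convex subset of a real reflexive Banach space $E$, and let $X_0\subset X$ be nonempty, bounded, closed and convex. The following are equivalent.*

(i) *$X_0$ is summable.*

(ii) *Problem (1) has a solution with $\hat y\in K$ whenever $T:X\to2^{E^*}$ is a weak Kakutani map, $K\subset X$ is weakly compact, and (2) holds.*

(iii) *Statement (ii) holds for single-valued maps.*

*If $E$ is superreflexive, these conditions hold if and only if $X_0$ is norm compact.*

*Proof.* Theorem 4 shows that (i) implies (ii), and (ii) contains (iii). If (i) fails, restrict the map of Theorem 5 to $X$. It satisfies (2) with $K=X_0$, and (1) has no solution because $X_0\subset X$. The last assertion is Lemma 1(b) and (c). ∎

**COROLLARY.** *For a real reflexive Banach space $E$ the following are equivalent.*

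(i) *$E^*$ is asymptotic-$\ell_1$.*

(ii) *Statement (ii) of Theorem 6 holds for every wide $X$ and every nonempty bounded closed convex $X_0\subset X$.*

(iii) *Every weakly sequentially continuous $T:E\to E^*$ with $\langle T(y),y\rangle+\|T(y)\|>0$ outside a bounded set has a zero.*

*They hold for Tsirelson's original space, and for no infinite-dimensional superreflexive space.*

*Proof.* Under (i), every $X_0$ is summable by Lemma 1(a), which gives (ii). Taking $X=E$ and $X_0=B_E$ in (ii) gives (iii). If (i) fails, Theorem 5 with $X_0=B_E$ provides a map with $\langle T(y),y\rangle+\|T(y)\|\ge1$ everywhere, and such a map has no zero. The last assertion follows from Lemma 1(c) and (d). ∎

*Remark 1.* For the unit ball of $\ell_2$ there is an explicit example. Given $y\in\ell_2$, put $a_1=1$ and write $m_n=(a_1^2+\dots+a_n^2)^{1/2}$. Choose $a_{n+1}\ge0$ recursively so that
$$m_{n+1}=\max\Big\{m_n,\ 1-\sum_{i\le n}a_iy_i\Big\}.$$
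Each $a_{n+1}$ is a continuous function of $y_1,\dots,y_n$.

Suppose that $\|y\|\le\rho$. If $j\le n$ and $\sum_{j<i\le n}y_i^2\le1/4$, then
$$1-\sum_{i\le n}a_iy_i\le1+\rho m_j+m_n/2,$$
and induction on $n$ gives $m_{n+1}\le(2+2\rho)m_j$. There are at most $4\rho^2$ disjoint blocks of indices on which $\sum y_i^2>1/4$. Therefore $m_n\le(2+2\rho)^{4\rho^2+1}$ for all $n$. It follows that $T(y)=(a_n)$ is weakly continuous on bounded sets, and that $\langle T(y),y\rangle+\|T(y)\|\ge1$ for every $y$.

*Remark 2.* The bounded weak topology of $E$ is locally convex, and it has the same dual and the same compact sets as the weak topology. The maps of Theorem 5 are continuous from this topology to $\sigma\langle E^*,E\rangle$. So, even when $X=E$, the topology $\delta\langle E^*,E\rangle$ in [4, Theorem 4] cannot in general be replaced by $\sigma\langle E^*,E\rangle$. Likewise, finite-dimensionality cannot simply be deleted from the theorem of [16].

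*Remark 3.* Theorem 5 gives a counterexample on every convex set containing a non-summable $X_0$, whether that set is wide or not. In Theorem 4, however, wideness cannot be omitted. Frasca and Villani [8] found a continuous affine map for which (1) has no solution on the closed unit ball of an infinite-dimensional Hilbert space. There (2) holds vacuously, with $K=X$ and $X_0$ a point.
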